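# Sharp Limits of Structured Priors for Nonlinear Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Giving each term of an $\ell_1$ penalty its own coefficient, and learning the coefficients under a joint prior, promises arbitrary structured sparsity from one scalar proximal operator. However, the objective is nonconvex, and it has not been known how much structure survives local optimization. In this article, we show that for very sparse signals and Gaussian designs, only marginal inclusion frequencies survive. For each family of supports of size $s$ we define a marginal entropy $H$. When $H\gg s\log s$, all local minimizers can be made accurate with $(2+o(1))H$ observations and no fewer, whatever the smooth likelihood and whatever the prior. Fixed penalty coefficients already attain this. Below the threshold, some local minimizer misses every relevant variable, and proximal iteration from zero activates irrelevant variables first. For a single group of polynomial size we find the exact threshold, which has a phase transition when $s$ is the square root of the dimension. We then replace the Laplace coupling by a Normal one. A single scalar operator then serves every structure, and all stationary points attain the rate of exhaustive search.

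## 1 Introduction

When a model has many more parameters than observations, knowing which parameters tend to be nonzero together reduces the data needed to fit it. Suppose the support of $\beta\in\mathbb R^P$ lies within a member of a known family $\mathcal S$ of sets of size $s$. Under a Gaussian design, on the order of $s+\log|\mathcal S|$ observations suffice (Baraniuk et al., 2010; Huang et al., 2011). The Lasso ignores $\mathcal S$ and needs about $2s\log(P/s)$ (Donoho and Tanner, 2009). The usual price of this gain is a new projection or proximal operator for each structure.

Wycoff et al. (2024) propose a way to avoid that price. They place a joint prior on the penalty coefficients of the Adaptive Lasso (Zou, 2006) and optimize them together with $\beta$. Their objectives have the form

$$
Q(\beta,\lambda,\gamma)=\ell(X\beta,\gamma)+\sum_{p=1}^P\lambda_p|\beta_p|+\rho(\lambda,\gamma).\tag{1}
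$$

Here $\ell$ is a smooth loss and $\gamma$ collects hyperparameters and unpenalized parameters. The function $\rho$ is the negative log prior, into which we absorb the Laplace normalizers and the overall penalty strength. Structure enters only through $\rho$, so the proximal operator of $\lambda|\beta|$ can be reused for every structure. They prove an oracle property for one local minimizer, in fixed dimension and under an independent prior, and ask which structures benefit from the approach.

For global minimizers the question is easy. A prior concentrated on vectors that are tiny on one $S\in\mathcal S$ and huge elsewhere turns (1) into exhaustive search. But the method is a local one. We therefore ask what can be guaranteed for local minimizers, and for the iteration itself, when the loss and prior are chosen as well as possible.

The answer depends on one number. For a distribution $\nu$ on $\mathcal S$, write $\pi_p=\nu(p\in S)$, and define the *marginal entropy*

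$$
H=\max_\nu\ \sum_{p=1}^P\pi_p\log(1/\pi_p).\tag{2}
$$

While $\log|\mathcal S|$ is the largest joint entropy of the inclusion indicators, $H$ ignores their dependence. If every variable can be made equally likely, as with equal groups or clusters on a torus, then $H=s\log(P/s)$, the same as with no structure.

Our contributions are the following.

1. We prove a nonasymptotic lower bound in terms of $H$ for every structure, smooth loss and prior. Below it, some local minimizer selects no relevant variable (Theorem 5).
2. We prove the corresponding bound for proximal iteration from zero, and for reweighted $\ell_1$ with any reweighting rule (Theorem 7).
3. When $H\gg s\log s$, we show that the best sample size is $(2+o(1))H$ and find the exact constant in the estimation error. Fixed coefficients attain both (Theorem 8).
4. For one group of size $s=P^a$, we show that the threshold is $2(\sqrt{1-a}-\sqrt a)_+^2\,s\log P$. Thus the correction term in our lower bound is sharp (Theorem 10).
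5. We show that using $\lambda\beta^2$ in place of $\lambda|\beta|$ removes the obstruction for every structure (Theorem 11).

Section 2 gives background and fixes the model. Section 3 develops the lower bounds, and Section 4 shows that they are exact. Section 5 constructs priors that do exploit structure, Section 6 treats common structures, and Section 7 concludes.

## 2 Preliminaries and Background

We first review methods of the form (1) and known results about their solutions. We then introduce the sampling model and a property of $H$.

### 2.1 Variable Selection with Learned Penalties

Minimizing the last two terms of (1) over the penalty coefficients and their hyperparameters gives a penalty that is concave and nondecreasing in $(|\beta_1|,\dots,|\beta_P|)$. By conjugacy, every continuous penalty of that kind arises in this way. Examples are Laplacian scale mixtures (Garrigues and Olshausen, 2010), the hierarchical adaptive Lasso (Lee et al., 2010), bi-level penalties (Breheny and Huang, 2009; Breheny, 2015) and the spike-and-slab Lasso (Ročková and George, 2018). Alternating between $\beta$ and $\lambda$ gives reweighted $\ell_1$ minimization (Candès et al., 2008).

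Fixed coefficients can also express prior knowledge (Bah and Ward, 2016; Díaz et al., 2018). Our upper bounds for them use the Gaussian width method of Chandrasekaran et al. (2012). Combinatorial algorithms instead exploit $\mathcal S$ through exact or approximate projections (Baraniuk et al., 2010; Hegde et al., 2015).

### 2.2 Local Minimizers and Lower Bounds

The standard guarantee for a nonconvex penalty is that all its stationary points are accurate (Loh and Wainwright, 2015). The closest lower bound to ours is that of Zhang et al. (2017). They construct an ill-conditioned design on which every coordinate-separable penalty has a poor local minimizer. Oymak et al. (2015) and Celentano and Montanari (2022) give lower bounds for classes of convex penalties. El Halabi et al. (2018) observe that convex relaxations of $\ell_1$ type discard combinatorial structure.

The penalties induced by (1) need be neither separable nor convex, and we know of no earlier lower bound for this class. We compare the data with a signal-free copy, as is usual in sparse detection (Donoho and Jin, 2004). The new step is to show that a global minimizer for the copy remains a local minimizer for the data, even when the two datasets are easy to tell apart.

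### 2.3 The Sampling Model

The design $X\in\mathbb R^{N\times P}$ has independent standard Normal entries and columns $x_p$. Unmarked norms are Euclidean. For a signal $\theta$ with $\|\theta\|=\kappa\in(0,1]$, let

$$
u=X\theta+\sqrt{1-\kappa^2}\,\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_N),\tag{3}
$$

and draw $y$ from any fixed conditional law given $u$. Taking $\kappa=1$ covers noiseless regression and all generalized linear models, at any signal strength. Taking $\kappa<1$ lets us track Gaussian noise exactly.

### 2.4 The Marginal Entropy

We assume every variable belongs to some member of $\mathcal S$. From now on, $\nu$ and $\pi$ denote a maximizer of (2) and its marginals. We call $\mathcal S$ *balanced* if some distribution on it has all marginals equal to $s/P$. In that case $\pi_p=s/P$ and $H=s\log(P/s)$.

**Lemma 1.** *Every $\pi_p$ is positive. Every $S\in\mathcal S$ satisfies $\sum_{p\in S}\log(1/\pi_p)\le H$, with equality if $\nu(S)>0$.*

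*Proof.* The derivative of (2) as $\nu$ moves toward the point mass at $S$ is $\sum_{p\in S}\log(1/\pi_p)-H$. It is $+\infty$ if $\pi_p=0$ for some $p\in S$. By optimality it is nonpositive, and its average under $\nu$ is zero. ∎

## 3 Joint Optimization under an Arbitrary Prior

This section gives the lower bounds. We outline the arguments here and prove them in Appendix A.

### 3.1 Hiding a Signal

A coefficient in (1) stays at zero as long as $|x_p^\top r|<\lambda_p$, where $r$ is the gradient of the loss. This is a separate condition on each column, however dependent the prior is. We will choose a signal whose columns meet these conditions one by one.

Fix an integer $K\ge1$ and $\delta\in(0,1)$. Our standing condition is

$$
\kappa\Big(\sqrt N+\sqrt{2\log(1/\delta)}\Big)\le\sqrt{2\big(H-s\log(K/s)\big)_+}-\sqrt{2s\log(s/\delta)}.\tag{4}
$$

For a balanced structure, the first term on the right is $\sqrt{2s\log_+(P/K)}$. The *hidden signal* is obtained by drawing $S\sim\nu$ and setting

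$$
b_p=\Big(\sqrt{2\log_+\tfrac{s}{K\pi_p}}-\sqrt{2\log\tfrac s\delta}\Big)_+,\qquad \theta=\kappa\frac{b_S}{\|b_S\|}.\tag{5}
$$

Its law does not depend on the method under study. For a balanced structure it is constant on $S$. Write $T$ for its support, and let $\tilde X$ be $X$ with the columns in $T$ replaced by fresh Gaussian columns. Then $\tilde X$ is independent of $y$.

**Lemma 2.** *Let $C\subset\mathbb R^N$ be convex, $Z\sim\mathcal N(0,I_N)$ and $q=\Pr(Z\notin C)$. If $\|v\|\le b$, $0\le\sigma\le1$ and $h\ge0$, then*

$$
\Pr(v+\sigma Z\notin C)\le e^{-h^2/2}\big(1+2q\,e^{(b+h)^2/2}\big).
$$

*Proof.* Gaussian isoperimetry reduces the claim to one dimension. ∎

**Lemma 3.** *Suppose $(\tilde X,y)$ determines a set $A$ of at most $K$ indices and convex sets $C_1,\dots,C_P\subset\mathbb R^N$. Suppose that $C_p$ does not depend on $\tilde x_p$, and that almost surely $\tilde x_p\in C_p$ for all $p\notin A$. Under (4), with probability at least $1-5\delta$,*

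$$
p\notin A\quad\text{and}\quad x_p\in C_p\qquad\text{for every }p\in T.
$$

*Proof.* The complements of the $C_p$ have expected total Gaussian measure at most $K$. Sum Lemma 2 over the random support. ∎

### 3.2 Local Minimizers

We consider (1) over $\beta\in\mathbb R^P$, $\lambda\in[0,\infty)^P$ and $\gamma$ in a Euclidean space. Both $\ell$ and $\rho$ may depend measurably on $y$, and may use knowledge of $\mathcal S$ and the sampling model. They may not depend on $X$.

**Definition 4.** The objective (1) is *admissible* if:

1. $\ell$ and its gradient in the first argument are continuous, and $\rho$ is proper and lower semicontinuous, possibly taking the value $+\infty$;
2. $Q$ has a global minimizer for every $X$ and $y$;
3. at every global minimizer, $\beta_p=0$ implies $\lambda_p>0$.

The last condition says that the penalty has a kink at zero. It is automatic when $\rho$ is infinite at $\lambda_p=0$, as in Wycoff et al. (2024). With a loss bounded below, their half-Cauchy prior is admissible. Their group prior is admissible once $\lambda$ is capped at any finite value. Without a cap, its objective is unbounded below for groups of three or more.

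**Theorem 5.** *Assume (4) with $K=N$, and let $\theta$ be the hidden signal. For every admissible objective, with probability at least $1-5\delta$, there is a local minimizer of $Q$ with $\beta_p=0$ for all $p$ in the support of $\theta$.*

*Proof.* Some global minimizer for $(\tilde X,y)$ has at most $N$ nonzero coefficients. By Lemma 3, restoring the true columns leaves each of them strictly below its threshold. ∎

**Remark 6.** With $K=NJ$, the conclusion holds simultaneously for $J$ objectives, so it survives any data-driven choice among $J$ priors or penalty strengths. With $K=Nd$, it holds when $\beta$ is a $P\times d$ matrix with one penalty coefficient per entry. This covers smooth neural networks with $d$ first-layer units, whose later layers are part of $\gamma$.

### 3.3 Proximal Gradient and Reweighting Methods

An algorithm might avoid a poor local minimizer, so we also study trajectories. A *thresholding algorithm* sees $y$ and a set of *open* columns, initially empty. It learns about any other column only by choosing $r\in\mathbb R^N$ and $c\ge0$ and testing whether $|x_p^\top r|\le c$. A failed test opens the column. The algorithm may be randomized and may make any number of tests.

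The iteration of Wycoff et al. (2024), started at $\beta=0$ with steps small enough for its proximal cost to be convex, has this form. A zero coefficient stays at zero exactly when $|x_p^\top r|\le\lambda_p^+$. Here $r$ is the gradient of the loss, and $\lambda_p^+$ is the penalty coefficient updated with $\beta_p$ held at zero. Neither depends on a column whose coefficient has always been zero. The same holds with minibatches, variance reduction and warm starts.

**Theorem 7.** *Assume (4), and let $\theta$ be the hidden signal. Each of the following holds with probability at least $1-5\delta$.*

1. *For any given thresholding algorithm, none of the first $K$ columns opened is in the support of $\theta$.*
2. *Suppose $NJ\le K$, and run $J$ rounds of least squares with a weighted $\ell_1$ penalty, breaking ties as in Appendix A. Let the positive weights be any function of $y$, the earlier iterates, and the columns in their supports. Then every iterate vanishes on the support of $\theta$.*

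*Proof.* Apply Lemma 3 with $C_p$ the set of columns that would pass every test put to position $p$. ∎

For example, take a balanced structure with $s=P^{o(1)}$ and $N=2cs\log P$, where $c<1$. Proximal iteration must activate $P^{1-c-o(1)}$ irrelevant variables before its first relevant one. Reweighted $\ell_1$ needs that many rounds.

## 4 Statistical Properties

We now show that Theorem 5 has the right constant. Proofs are in Appendix B. The matching procedure is least squares with the fixed coefficients

$$
\lambda_p=\tau w_p,\qquad w_p=\sqrt{1+2\log(1/\pi_p)}.\tag{6}
$$

This is an admissible objective whose prior is a point mass. We call a signal *structured* if its support lies in a member of $\mathcal S$. "With high probability" means with probability tending to one.

**Theorem 8.** *Consider any sequence of structures with $s\log(2s)=o(H)$, and fix $\epsilon\in(0,1)$.*

1. *Let $y=X\theta$ with $\|\theta\|=1$.*
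   - *If $N\le(2-\epsilon)H$, then every admissible objective has a structured signal for which, with high probability, some local minimizer satisfies $\|\hat\beta-\theta\|\ge1$.*
   - *If $N\ge(2+\epsilon)H$, then (6) with a suitable $\tau$ gives, for every structured signal and with high probability, $\|\hat\beta-\theta\|=o(1)$ at all local minimizers.*
2. *Let $y=X\beta^*+\sigma\varepsilon$ with $\sigma>0$, and suppose $H=o(N)$ and $s\log N=o(H)$.*
   - *Every admissible objective has a structured signal for which, with high probability, some local minimizer satisfies $\|\hat\beta-\beta^*\|^2\ge(2-\epsilon)\sigma^2H/N$.*
   - *With a suitable $\tau$, (6) gives, for every structured signal and with high probability, $\|\hat\beta-\beta^*\|^2\le(2+\epsilon)\sigma^2H/N$ at all local minimizers.*

**Remark 9.** For a balanced structure, the condition $s\log(2s)=o(H)$ means $s=P^{o(1)}$, and (6) is the ordinary Lasso. No prior then improves even the leading constant of the Lasso's worst-case guarantee. Learned coefficients can still reduce bias for strong signals, which these worst-case bounds do not address.

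## 5 Priors That Do Build In Structure

We next describe two ways around Theorem 8: very large groups, and a different coupling between $\beta$ and $\lambda$. Proofs are in Appendix C.

### 5.1 Large Groups

The term $\sqrt{2s\log(s/\delta)}$ in (4) reflects the largest of $s$ noisy scores. In a large group, a few relevant variables cross their thresholds by chance, and a dependent prior can then lower the thresholds of the rest. This effect accounts for the whole term. Call a signal *flat* if its entries are $\pm s^{-1/2}$ on a member of $\mathcal S$ and zero elsewhere.

**Theorem 10.** *Fix $a\in(0,1)$ and $c>0$. Let $P\to\infty$, $s=P^{a+o(1)}$, $N=(2c+o(1))s\log P$ and $y=X\theta$. Put*

$$
c^*(a)=\big(\sqrt{1-a}-\sqrt a\big)_+^2.
$$

1. *If $c<c^*(a)$ and $\mathcal S$ is balanced, then every admissible objective has a flat signal for which, with high probability, some local minimizer vanishes on its support.*
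2. *If $c>c^*(a)$ and $\mathcal S$ partitions the variables into groups, then there is an admissible least squares objective with the following property. For every flat signal, with high probability, all local minimizers satisfy $\|\hat\beta-\theta\|=o(1)$.*

*Proof.* The first part follows from Theorem 5. For the second, the prior lets one group at a time lower its penalty, at a cost that only the true group can recoup. ∎

The Lasso's threshold is $c=1-a$. For balanced structures with $a<1/2$, dependent priors can therefore gain at most a constant factor. For a single group with $a\ge1/2$, they gain an unbounded factor. The prior we construct is singular, being supported on finitely many line segments.

### 5.2 A Normal Coupling for Every Structure

Now replace $\lambda_p|\beta_p|$ by $\lambda_p\beta_p^2$. We write $\lambda_p=\frac\alpha2(1/\omega_p-1)$ with $\omega_p\in[0,1]$, so that $\omega_p=1$ leaves $\beta_p$ unpenalized and $\omega_p=0$ forces it to zero. Let $\mathcal K$ be the set of nonnegative vectors lying below some convex combination of the indicators $\mathbf 1_S$, $S\in\mathcal S$. For a continuously differentiable loss $\mathcal L$, consider

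$$
\mathcal L(\beta)+\frac\alpha2\sum_{p=1}^P\Big(\frac1{\omega_p}-1\Big)\beta_p^2-\log\big(1-P\operatorname{dist}(\omega,\mathcal K)^2\big)_+.\tag{7}
$$

The structure appears only in the last term, which is convex and is continuously differentiable where finite. The nonsmooth coupling is the scalar function $\beta^2/\omega$, whose proximal operator requires solving one cubic (Combettes and Müller, 2018). We call a point *stationary* if (7) is finite there and has no negative directional derivative.

Put $\|v\|_*=\max_{S\in\mathcal S}\|v_S\|$, and let $\|\cdot\|_{\mathcal S}$ be its dual norm.

**Theorem 11.** *Let $\beta^*$ be structured, and suppose that for all $v$,*

$$
\langle\nabla\mathcal L(\beta^*+v)-\nabla\mathcal L(\beta^*),v\rangle\ge\alpha\|v\|^2-\frac\alpha{12}\|v\|_{\mathcal S}^2.\tag{8}
$$

*Then every stationary point of (7) satisfies $\|\hat\beta-\beta^*\|\le12\|\nabla\mathcal L(\beta^*)\|_*/\alpha$.*

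**Corollary 12.** *Let $y=X\beta^*+\sigma\varepsilon$, $\mathcal L(\beta)=\|y-X\beta\|^2/(2N)$ and $\alpha=1/4$. Put $W=\sqrt s+\sqrt{2\log(|\mathcal S|/\delta)}$. If $N\ge81W^2$, then with probability at least $1-3\delta$ every stationary point satisfies*

$$
\|\hat\beta-\beta^*\|\le54\,\sigma W/\sqrt N.
$$

The objective does not involve $\sigma$, and recovery is exact when $\sigma=0$.

The norm $\|\cdot\|_{\mathcal S}$ belongs to families studied by Obozinski and Bach (2012) and Micchelli et al. (2013). For unstructured sparsity, (7) is essentially the quadratic envelope of Carlsson et al. (2020), and our proof follows the pattern of Loh and Wainwright (2015). The rate is the known one for exhaustive search. The theorem shows that a scalar coupling attains it at all stationary points, for every structure.

## 6 Applications to Common Sparsity Structures

The table compares the two couplings under the Gaussian design. In each row, symmetry and concavity show that the uniform distribution maximizes (2). The Laplace column is $2H$ to leading order, assuming $s=P^{o(1)}$. The Normal column is the order of $s+\log|\mathcal S|$.

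| Structure | Laplace coupling, best prior | Normal coupling |
|---|---|---|
| $k$ disjoint groups of size $m$ | $2km\log P$ | $km+k\log P$ |
| Connected sets of size $s$ on a torus of fixed dimension | $2s\log P$ | $s+\log P$ |
| All main, quadratic and interaction positions of $k$ out of $D$ factors | $2k(k+1)\log D$ | $k^2+k\log D$ |

When $m$, $s$ or $k$ respectively is at least of order $\log P$, the two columns differ by a factor of order $\log P$. This is the entire advantage that knowing the structure offers over the Lasso.

## 7 Discussion

### 7.1 Summary

We determined what local optimization of the nonlinear adaptive Lasso can guarantee under the best choice of prior. For very sparse structures, the answer is set by the marginal entropy and is attained by fixed coefficients. For a single large group, we found the exact gain from dependence. We then gave a scalar coupling that works for every structure.

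### 7.2 Conclusions

Under the Laplace coupling, a prior can spread evidence from active variables to inactive ones. It cannot combine weak evidence from variables that are all inactive, and that is where the gain of structured sparsity comes from in our examples. Under the Normal coupling, releasing a set of variables from zero is rewarded by the sum of their squared scores. The aim of using one proximal operator for all structures is therefore achievable, provided the operator is changed.

### 7.3 Future Work

Our lower bounds concern independent Gaussian columns with $N$ much smaller than $P$. They do not conflict with the experiments of Wycoff et al. (2024), where $N$ exceeds $P$. Nor do they rule out algorithms that pass through nearly dense iterates or sample the posterior. For polynomial $s$, the exact threshold remains open for structures other than a single group. Finally, evaluating (7) requires projecting onto $\mathcal K$, and the cost of that projection depends on the structure.

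## Appendix A. Extended Proofs for Section 3

Let $\phi$ and $\Phi$ be the standard Normal density and distribution function, and $\bar\Phi=1-\Phi$. Let $\Gamma$ be standard Gaussian measure and $B$ the open unit ball. If $\Gamma(D)\ge\Phi(t)$, then for $a>0$ and any vector $v$,

$$
\Gamma(D+aB)\ge\Phi(t+a),\qquad \Gamma(D-v)\ge\Phi(t-\|v\|).\tag{9}
$$

The first inequality is Gaussian isoperimetry (Borell, 1975). The second is the Neyman–Pearson lemma.

**Proof of Lemma 2.** If $q=0$ then $C=\mathbb R^N$, and if $q=1$ the bound exceeds one. Otherwise write $q=\bar\Phi(t)$. We first show that

$$
\Pr(v+\sigma Z\notin C)\le2\bar\Phi(t-b).\tag{10}
$$

This is trivial for $t\le b$, so let $t>b$. If $x\notin C$, then $C$ lies in a half-space whose boundary contains $x$, so $\Gamma(C)\le\Phi(\|x\|)$. Hence $C\supset tB$, which settles the case $\sigma=0$. For $\sigma>0$, convexity gives $C/\sigma\supset C+(1/\sigma-1)tB$. The two inequalities in (9) then give

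$$
\Pr(v+\sigma Z\in C)=\Gamma(C/\sigma-v/\sigma)\ge\Phi\big((t-b)/\sigma\big)\ge\Phi(t-b).
$$

This proves (10). Splitting the following integral at $b+h$,

$$
\bar\Phi(t-b)=\int_t^\infty e^{bx-b^2/2}\phi(x)\,dx\le q\,e^{bh+b^2/2}+\bar\Phi(h).
$$

The lemma follows from $2\bar\Phi(h)\le e^{-h^2/2}$. ∎

**Proof of Lemma 3.** Put $h=\sqrt{2\log(s/\delta)}$. By Lemma 1, almost surely

$$
\sum_{p\in S}\log_+\frac{s}{K\pi_p}\ge\big(H-s\log(K/s)\big)_+.
$$

By the triangle inequality, $\|b_S\|$ is at least the right side of (4). In particular, $\theta$ is well defined. The event $E=\{\|u\|\le\sqrt N+\sqrt{2\log(1/\delta)}\}$ has probability at least $1-\delta$. On it, $\|\theta_pu\|\le b_p$ for all $p$.

Given $S$, the vector $u$ is standard Normal, and $\tilde X$ is a standard Gaussian matrix independent of $(X_T,u,y)$. Hence $S$, $\tilde X$ and $(u,y)$ are mutually independent. Given all of them, $x_p\sim\mathcal N(\theta_pu,(1-\theta_p^2)I_N)$ for $p\in T$.

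If $b_p>0$, then $\pi_p<\delta/K$ and $e^{(b_p+h)^2/2}=s/(K\pi_p)$. Since $S$ is independent of $A$,

$$
\Pr(T\cap A\ne\emptyset)\le\sum_{p:\,b_p>0}\pi_p\Pr(p\in A)\le\delta.
$$

Let $q_p=1-\Gamma(C_p)$. Since $C_p$ is independent of $\tilde x_p$, we have $\mathbb Eq_p=\Pr(\tilde x_p\notin C_p)\le\Pr(p\in A)$. Thus $\sum_p\mathbb Eq_p\le K$. Applying Lemma 2 conditionally, and using that $q_p$ is independent of $S$,

$$
\Pr\big(E,\ x_p\notin C_p\text{ for some }p\in T\big)\le\sum_{p:\,b_p>0}\pi_p\frac\delta s\Big(1+\frac{2s}{K\pi_p}\mathbb Eq_p\Big)\le3\delta.
$$

The three failure probabilities sum to $5\delta$. ∎

**Tie-breaking.** Order the points $(\beta,\lambda,\gamma)$ first by $Q$, then by $\|\beta\|_1+\|\lambda\|_1+\|\gamma\|_1$, and then lexicographically. The set of global minimizers is nonempty and closed, so there is a least point. We call it *canonical*. It is measurable for the completed probability space, by the measurability of argmin maps (Rockafellar and Wets, 1998, Chapter 14). It has two properties.

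(a) *It has at most $N$ nonzero coefficients.* Otherwise there is a nonzero $v$ in the kernel of the design, supported within the support of $\beta$. Near $\beta$, both $Q$ and $\|\beta\|_1$ are affine in the direction $v$. By minimality, both are constant. One of the directions $\pm v$ then lowers the lexicographic order, a contradiction.

(b) *If it has $\beta_p=0$, it is also canonical for the design with column $p$ set to zero.* The canonical point for that design has $\beta_p=0$, since zeroing $\beta_p$ does not increase $Q$ and decreases $\|\beta\|_1$. The two objectives agree on $\{\beta_p=0\}$, so both points are the least element of this set.

**Proof of Theorem 5.** Write $Q_X$ and $Q_{\tilde X}$ for the two objectives. Let $(\hat\beta,\hat\lambda,\hat\gamma)$ be canonical for $\tilde X$, with support $A$. Let $\hat r$ be the gradient of $\ell$ in its first argument there. By (a), $|A|\le N$.

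Let $r^{(p)}$ and $\lambda^{(p)}$ be the corresponding quantities when column $p$ of $\tilde X$ is set to zero, and define

$$
C_p=\{x:\ |x^\top r^{(p)}|<\lambda_p^{(p)}\}.
$$

This set is convex and does not depend on $\tilde x_p$. By admissibility, $\lambda_p^{(p)}>0$. Hence $|\tilde x_p^\top r^{(p)}|=\lambda_p^{(p)}$ has probability zero.

If $p\notin A$, then (b) gives $r^{(p)}=\hat r$ and $\lambda^{(p)}=\hat\lambda$, and optimality in $\beta_p$ gives $|\tilde x_p^\top\hat r|\le\hat\lambda_p$. So Lemma 3 applies. With probability at least $1-5\delta$,

$$
\hat\beta_T=0\quad\text{and}\quad|x_p^\top\hat r|<\hat\lambda_p\ \text{ for all }p\in T.
$$

On this event $X\hat\beta=\tilde X\hat\beta$. Take $(\beta,\lambda,\gamma)$ near the canonical point, and let $\beta'$ be $\beta$ with its entries in $T$ set to zero. By the mean value theorem,

$$
\ell(X\beta,\gamma)-\ell(X\beta',\gamma)=\sum_{p\in T}\beta_p\,x_p^\top\bar r
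$$

for some $\bar r$ near $\hat r$. In a small enough neighborhood, $|x_p^\top\bar r|\le\lambda_p$ for all $p\in T$. Therefore

$$
Q_X(\beta,\lambda,\gamma)\ge Q_X(\beta',\lambda,\gamma)=Q_{\tilde X}(\beta',\lambda,\gamma)\ge Q_{\tilde X}(\hat\beta,\hat\lambda,\hat\gamma)=Q_X(\hat\beta,\hat\lambda,\hat\gamma).\qquad∎
$$

**Proof of Remark 6.** For $J$ objectives, take the union of their sets $A$ and the intersection of their sets $C_p$. For a matrix $\beta$, let $A$ be the set of nonzero rows. Applying (a) to each column of $\beta$ gives $|A|\le Nd$. Each $C_p$ becomes an intersection of $d$ slabs, and the rest is unchanged. ∎

**Proof of Theorem 7.** We absorb any internal randomness into $y$.

For part 1, stop the algorithm when it has opened $K$ columns. Let $A$ be the set opened on $\tilde X$. Run the algorithm also with column $p$ of $\tilde X$ set to zero, and let $C_p$ be the set of vectors that pass every test put to position $p$ in that run. This is an intersection of slabs and does not depend on $\tilde x_p$.

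If $p\notin A$, both $\tilde x_p$ and zero pass all their tests. The two runs then coincide, and $\tilde x_p\in C_p$. On the event of Lemma 3, each $x_p$ with $p\in T$ passes every test put to position $p$ in the run on $\tilde X$. By induction on the tests, the runs on $X$ and $\tilde X$ coincide.

For part 2, let $A$ be the union of the supports of the iterates on $\tilde X$. By (a), $|A|\le NJ$. Let $r^j$ and $\lambda^j$ be the residuals and weights in the run with column $p$ set to zero, and put

$$
C_p=\{x:\ |x^\top r^j|<\lambda_p^j\text{ for all }j\le J\}.
$$

If $p\notin A$, induction using (b) shows that this run coincides with the run on $\tilde X$. As in Theorem 5, $\tilde x_p\in C_p$ almost surely for such $p$.

Work on the event of Lemma 3, and suppose the runs on $X$ and $\tilde X$ agree before round $j$. They then use the same weights in round $j$. The iterate for $\tilde X$ satisfies the Lasso optimality conditions for $X$, with strict inequality on $T$. All Lasso solutions share one residual, so every solution for $X$ vanishes on $T$. The two objectives agree on such vectors, and hence the canonical iterates agree. ∎

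## Appendix B. Extended Proofs for Section 4

We use the theorem of Gordon (1988). If $V$ is a set of unit vectors and $Z\sim\mathcal N(0,I_P)$, then with probability at least $1-\delta$,

$$
\inf_{v\in V}\|Xv\|\ge\sqrt{N-1}-\mathbb E\sup_{v\in V}\langle Z,v\rangle-\sqrt{2\log(1/\delta)}.\tag{11}
$$

**Proof of Theorem 8.** The hypothesis gives $H/s\to\infty$. Choose $\delta\to0$ slowly enough that $s\log(1/\delta)=o(H)$.

*Lower bounds.* Take $K=N$. In both parts $s\log_+(N/s)=o(H)$, so the right side of (4) is at least $(1-o(1))\sqrt{2H}$. Part 1 follows from Theorem 5 with $\kappa=1$.

For part 2, take $\kappa^2=(2-\epsilon)H/N$ and $y=\sigma u/\sqrt{1-\kappa^2}$. This is the linear model with $\beta^*=\sigma\theta/\sqrt{1-\kappa^2}$. A vector vanishing on the support of $\beta^*$ has squared error at least $\sigma^2\kappa^2$. In both parts, averaging over $S$ yields a deterministic signal.

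*Upper bounds.* Write $\beta^*$ for the signal in either part. Let $g(\beta)=\sum_pw_p|\beta_p|$, and let $\hat\beta$ minimize $\frac12\|y-X\beta\|^2+\tau g(\beta)$. By convexity, all local minimizers are global. Put

$$
\Delta=\hat\beta-\beta^*,\qquad M=\sqrt{2H+3s},\qquad D(v)=\max_{z\in\partial g(\beta^*)}\langle z,v\rangle,\qquad d(z)=\operatorname{dist}(z,\partial g(\beta^*)).
$$

Then $\langle z,v\rangle\le D(v)+d(z)\|v\|$. If $S$ contains the support of $\beta^*$, Lemma 1 gives $\|w_S\|\le M$, and so $D(v)\ge-M\|v\|$. For $w\ge0$,

$$
\mathbb E(|Z_1|-w)_+^2=2\int_0^\infty x^2\phi(x+w)\,dx\le e^{-w^2/2}.\tag{12}
$$

Hence $\mathbb Ed(Z)^2\le\sum_{p\in S}(1+w_p^2)+\sum_p\pi_p\le M^2$. By (11), for each $t\ge0$, with high probability

$$
D(v)\le t\|v\|\quad\Longrightarrow\quad\|Xv\|\ge\big(\sqrt{N-1}-(1+o(1))M-t\big)\|v\|.\tag{13}
$$

In part 1, comparing objective values gives $\frac12\|X\Delta\|^2+\tau g(\hat\beta)\le\tau g(\beta^*)\le\tau M$. Thus $D(\Delta)\le g(\hat\beta)-g(\beta^*)\le0$. By (13) with $t=0$, eventually $\|\Delta\|^2\le\|X\Delta\|^2\le2\tau M$. Take $\tau=M^{-2}$.

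In part 2, fix a small $\eta>0$ and take $\tau=(1+2\eta)\sigma\sqrt N$. Write $X^\top\varepsilon=\|\varepsilon\|Z$. With high probability, $\|\varepsilon\|\le(1+\eta)\sqrt N$ and $d(Z)\le(1+\eta)M$. The optimality conditions and monotonicity of $\partial g$ give

$$
\|X\Delta\|^2\le\sigma\|\varepsilon\|\langle Z,\Delta\rangle-\tau D(\Delta)\le(1+\eta)\sigma\|\varepsilon\|M\|\Delta\|-(\tau-\sigma\|\varepsilon\|)D(\Delta).
$$

The left side is nonnegative, so $D(\Delta)\le\eta^{-1}(1+\eta)^2M\|\Delta\|$. Since $M=o(\sqrt N)$, (13) gives $\|X\Delta\|^2\ge(1-o(1))N\|\Delta\|^2$. Since $D(\Delta)\ge-M\|\Delta\|$, the display also gives $\|X\Delta\|^2\le(1+\eta)\tau M\|\Delta\|$. Therefore

$$
\|\Delta\|\le(1+o(1))(1+\eta)(1+2\eta)\,\sigma M/\sqrt N,
$$

which proves the claim for small $\eta$. ∎

## Appendix C. Extended Proofs for Section 5

**Proof of Theorem 10.** Write $L=\log P$. For part 1, take $\kappa=1$, $K=N$ and $\delta=1/L$. The two sides of (4) are $\sqrt{2sL}$ times $\sqrt c+o(1)$ and $\sqrt{1-a}-\sqrt a+o(1)$ respectively. So Theorem 5 applies, and its signal is flat.

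For part 2, rescale so that the entries of $X$ have variance $1/N$. By symmetry, we may take $\theta$ equal to $\mu=\sqrt{N/s}=\sqrt{(2c+o(1))L}$ on the true group $G^*$. Then $\|\theta\|^2=N$ and $y\sim\mathcal N(0,I_N)$. We must show that $\|\hat\beta-\theta\|=o(\sqrt N)$.

*Step 1: the prior.* Since $c>c^*(a)$, we can choose

$$
\max(1-a,c)<c_0<c_1<(\sqrt c+\sqrt a)^2.
$$

Put $\Lambda_i=\sqrt{2c_iL}$. For a group $G$ and $t\in[1/P,\Lambda_1]$, let $\lambda(G,t)$ equal $t$ on $G$ and $\Lambda_1$ elsewhere. Define

$$
\rho(\lambda(G,t))=\int_t^{\Lambda_1}f(x)\,dx,\qquad f(t)=L^{1/4}\big(se^{-(t-3)_+^2/2}+L^2\big),
$$

and let $\rho=+\infty$ at all other $\lambda$. With the loss $\frac12\|y-X\beta\|^2$, this objective is admissible.

At a local minimizer, $\beta$ solves the weighted Lasso for some $\lambda(G,t)$. The derivative of $Q$ in $t$ is $\|\beta_G\|_1-f(t)$. We will show that, with high probability, for all $t$ and all such solutions,

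$$
\|\beta_G\|_1<f(t)\ \text{ if }G\ne G^*,\qquad\|\beta_G\|_1>f(t)\ \text{ if }G=G^*.\tag{14}
$$

*Step 2: properties of the design.* All probabilistic statements below hold with high probability. Let $k=\lceil s/\sqrt L\rceil$. There are $e^{o(N)}$ submatrices formed from one group and at most $3k$ other columns, and each has $o(N)$ columns. By Gaussian singular value concentration and a union bound, all have singular values in $[1/2,2]$.

Let $U$ be contained in the union of a group and $k$ other indices. Following Candès et al. (2006), split $U^c$ into blocks of size $k$ in decreasing order of $|v_p|$. The norms of $v$ on all blocks after the first sum to at most $\|v_{U^c}\|_1/\sqrt k$. The singular value bounds then give

$$
\|v\|\le2\|Xv\|+5\|v_{U^c}\|_1/\sqrt k\qquad\text{for all }v.\tag{15}
$$

If $r$ is determined by $y$ and the columns outside a group $G$, Gaussian conditioning gives

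$$
X_G^\top r=\frac{y^\top r}{N}\theta_G+\frac{\|r\|}{\sqrt N}\Big(I-\frac{\theta_G\theta_G^\top}{N}\Big)Z,\qquad Z\sim\mathcal N(0,I_s).\tag{16}
$$

We use this twice for each group, so all the Normal variables involved are at most $2\sqrt L$ in absolute value. If $\|r-y\|=O(\sqrt s)$, then (16) gives $x_p^\top r=\theta_p+Z_p+o(\sqrt L)$, uniformly in $p$.

Apply this to $z=X^\top y$, and let $T_0=\{p:|z_p|>\Lambda_0\}$. By Markov's inequality,

$$
|T_0|\le P^{1-c_0+o(1)}+sP^{-(\sqrt{c_0}-\sqrt c)^2+o(1)}\le sP^{-\eta}
$$

for some constant $\eta>0$. Also $\|z\|_\infty=O(\sqrt L)$, and $\|z_G\|^2\le2s$ for all $G\ne G^*$ by chi-square concentration.

*Step 3: solutions are small unless the true group is favored.* Let $\beta$ be one of the following:

- a solution for $\lambda(G,t)$ with $G\ne G^*$, in which case put $U=G\cup T_0$;
- a Lasso solution at level $\Lambda_1$ with any one group constrained to zero, in which case put $U=T_0$.

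In both cases $\|z_U\|^2\le3s$. The optimality conditions give

$$
\|X\beta\|^2=\sum_p\big(z_p\beta_p-\lambda_p|\beta_p|\big)\le\sqrt{3s}\,\|\beta\|-(\Lambda_1-\Lambda_0)\|\beta_{U^c}\|_1.
$$

Insert (15) and use $\sqrt{s/k}\le L^{1/4}=o(\Lambda_1-\Lambda_0)$. This gives $\|X\beta\|^2\le12s$.

Every active index $p\notin U$ has $|x_p^\top X\beta|\ge\Lambda_1-\Lambda_0$. If there were $k$ of them, then $k(\Lambda_1-\Lambda_0)^2\le4\|X\beta\|^2\le48s$, which fails for large $P$. So fewer than $k$ indices outside $U$ are active.

*Step 4: leaving out one group.* For any $G$, let $\beta'$ be a Lasso solution at level $\Lambda_1$ with $G$ constrained to zero. Let $r'$ be its residual, and put $\zeta=X_G^\top r'$, to which (16) applies. Let $\beta$ be a solution for $\lambda(G,t)$, with residual $r$. Then

$$
\|X(\beta-\beta')\|^2=\sum_p(\beta_p-\beta'_p)\,x_p^\top(r'-r)\le\sum_{p\in G}(|\zeta_p|-t)|\beta_p|.\tag{17}
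$$

Indeed, the terms outside $G$ are nonpositive by monotonicity of the subdifferential, and $\beta_px_p^\top r=t|\beta_p|$ on $G$.

*Step 5: false groups.* Let $G\ne G^*$. By Step 3, $\beta-\beta'$ is supported on $G$ and at most $3k$ other indices. So the left side of (17) is at least $\frac14\|\beta_G\|^2$, and

$$
\|\beta_G\|_1\le\sum_{p\in G}\Big[(|\zeta_p|-t+1)|\beta_p|-\tfrac14\beta_p^2\Big]\le\sum_{p\in G}(|\zeta_p|-t+1)_+^2.
$$

Since $\|r'\|\le\|y\|\le(1+1/L)\sqrt N$, (16) gives $|\zeta_p|\le|Z_p|+1$. With $i=\lfloor t\rfloor-2$, the last sum is therefore at most $\sum_{p\in G}(|Z_p|-i)_+^2$.

Each term has mean at most $9e^{-i_+^2/2}$, by (12) when $i\ge0$ and directly otherwise. After truncation at $|Z_p|\le2\sqrt L$, each term is $O(L)$. Bernstein's inequality and a union bound over $G$ and $i$ give, uniformly,

$$
\|\beta_G\|_1=O\big(se^{-(t-3)_+^2/2}+L^2\big)=o(f(t)).
$$

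*Step 6: the true group.* Let $G=G^*$. By Step 3, $\|r'-y\|=O(\sqrt s)$, so $\zeta_p=\mu+Z_p+o(\sqrt L)$ and $\|\zeta\|_\infty=O(\sqrt L)$. Since $|x_p^\top r|\le t$ on $G$, (17) gives

$$
\sum_{p\in G}(|\zeta_p|-t)_+^2\le\|X_G^\top(r'-r)\|^2\le4\|X(\beta-\beta')\|^2\le4\|\zeta\|_\infty\|\beta_G\|_1.\tag{18}
$$

Suppose $t\le\mu/2$. At least $s/3$ of the $Z_p$ are nonnegative, so the left side of (18) is at least a constant times $sL$. Thus $\|\beta_G\|_1$ is at least a constant times $s\sqrt L$, which exceeds $f(t)$.

Otherwise $t=\sqrt{2xL}$ with $x\in[c/5,c_1]$. Put $e(x)=a-(\sqrt x-\sqrt c)_+^2$, and note that $e(x)\ge e(c_1)>0$. Apply binomial Chernoff bounds to the number of $Z_p$ above each integer level. Uniformly in $t$, at least $P^{e(x)-o(1)}$ indices have $\zeta_p\ge t+1$. By (18),

$$
\|\beta_G\|_1\ge P^{e(x)-o(1)},\qquad\text{whereas}\qquad f(t)=P^{(a-x)_++o(1)}.
$$

The difference $e(x)-(a-x)_+$ is continuous and positive on $[c/5,c_1]$, so it is bounded away from zero. This completes (14).

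*Step 7: conclusion.* By (14), raising $t$ lowers $Q$ on the segment of a false group. Lowering $t$ lowers $Q$ on the segment of $G^*$, which includes the common endpoint $t=\Lambda_1$. Every local minimizer therefore has $\lambda=\lambda(G^*,1/P)$. Comparing $\hat\beta$ with $\theta$ there,

$$
\tfrac12\|X(\hat\beta-\theta)\|^2+\Lambda_1\|\hat\beta_{(G^*)^c}\|_1\le s\mu/P\to0.
$$

Now (15) with $U=G^*$ gives $\|\hat\beta-\theta\|\to0$. ∎

**Proof of Theorem 11.** We take $\beta^2/0$ to be $0$ if $\beta=0$ and $+\infty$ otherwise. Then (7) is the sum of the smooth function $\mathcal L(\beta)-\frac\alpha2\|\beta\|^2$ and a jointly convex function of $(\beta,\omega)$.

Let $(\hat\beta,\hat\omega)$ be stationary, and let $S\in\mathcal S$ contain the support of $\beta^*$. Put $\Delta=\hat\beta-\beta^*$ and $\Pi=\sum_p(1/\hat\omega_p-1)\hat\beta_p^2$. The last term of (7) is nonnegative and vanishes at $\mathbf 1_S$. Stationarity in the direction of $(\beta^*,\mathbf 1_S)$, together with convexity, gives

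$$
0\le-\langle\nabla\mathcal L(\hat\beta)-\alpha\hat\beta,\Delta\rangle+\frac\alpha2\|\beta^*\|^2-\frac\alpha2\big(\|\hat\beta\|^2+\Pi\big).
$$

Equivalently,

$$
\langle\nabla\mathcal L(\hat\beta),\Delta\rangle\le\frac\alpha2\big(\|\Delta\|^2-\Pi\big).\tag{19}
$$

Since (7) is finite, $\hat\omega$ is within $\ell_1$ distance one of $\mathcal K$. Hence $\sum_p\hat\omega_pv_p^2\le\|v\|_*^2+\|v\|_\infty^2\le2\|v\|_*^2$ for every $v$. By Cauchy–Schwarz,

$$
\langle v,\Delta\rangle\le\|v\|_*\|\Delta_S\|+\sqrt2\,\|v\|_*\Big(\sum_{p\notin S}\frac{\hat\beta_p^2}{\hat\omega_p}\Big)^{1/2}\le\sqrt3\,\|v\|_*\big(\|\Delta\|^2+\Pi\big)^{1/2}.
$$

Thus $\Pi\ge\frac13\|\Delta\|_{\mathcal S}^2-\|\Delta\|^2$, and (19) gives

$$
\langle\nabla\mathcal L(\hat\beta),\Delta\rangle\le\alpha\|\Delta\|^2-\frac\alpha6\|\Delta\|_{\mathcal S}^2.
$$

Comparing with (8), we obtain $\frac\alpha{12}\|\Delta\|_{\mathcal S}^2\le\|\nabla\mathcal L(\beta^*)\|_*\|\Delta\|_{\mathcal S}$. The theorem follows from $\|\Delta\|\le\|\Delta\|_{\mathcal S}$. ∎

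**Proof of Corollary 12.** Gaussian concentration gives $\mathbb E\|Z\|_*\le W$ and $\Pr(\|Z\|_*>W)\le\delta$.

Condition (8) is trivial when $\|v\|_{\mathcal S}^2\ge12\|v\|^2$. For the remaining unit vectors, (11) gives

$$
\|Xv\|\ge\sqrt N-(\sqrt{12}+1)W\ge\sqrt N/2
$$

with probability at least $1-\delta$. So (8) holds with $\alpha=1/4$.

Finally, $\nabla\mathcal L(\beta^*)=-\sigma\|\varepsilon\|Z/N$ for a standard Normal $Z$. With probability at least $1-2\delta$, both $\|\varepsilon\|\le\frac{10}9\sqrt N$ and $\|Z\|_*\le W$. Theorem 11 then gives the bound, since $48\cdot\frac{10}9<54$. ∎
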